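# Almost sure convergence of single-sample stochastic composite mirror descent with discontinuous definable regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic composite objective mirror descent (SCOMID) with non-vanishing noise, stepsizes of order $t^{-\gamma}$, $0<\gamma\le1$, and a fixed smooth, strongly convex distance generating function. The regularizer is any lower semicontinuous function that is bounded below and definable in an o-minimal structure. It may jump or encode non-convex constraints, so $\ell_0$, $\ell_p$ and rank penalties are covered. The gradient error has bounded conditional moments of order $q>2$ and bias $O(t^{-\beta})$. For a locally Lipschitz definable loss, we prove that bounded runs converge almost surely to a single stationary point if $\gamma>1/2+1/q$ and $\beta>1-\gamma$. Their function values converge already if $\gamma>2/q$ and $\beta>(1-\gamma)/2$. Semialgebraic examples with unbiased noise show that neither threshold on $\gamma$ can be lowered. For a smooth loss, definable or not, and an objective bounded below, we also obtain an almost sure rate for a squared Goldstein-type criterion. It is $o(t^{-1/2+\epsilon})$ when $\gamma=1/2$ and the noise is unbiased with bounded moments of all orders.

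**Keywords** SCOMID · Almost sure convergence · Discontinuous regularizer · Biased gradient estimation · O-minimal structure

## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}\{\Phi(x)=F(x)+R(x)\},\tag{1}$$

in which the loss $F$ is known only through noisy (sub)gradients $g_t$, and the regularizer $R$ may jump or take the value $+\infty$. Constraints are included in $R$ through their indicator functions. SCOMID [10] generates

$$x_{t+1}\in\arg\min_x\{\eta_t\langle g_t,x\rangle+\eta_tR(x)+B_\psi(x,x_t)\},\tag{2}$$

where $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. We consider the single-sample regime, in which the variance of $g_t$ does not decay.

Liang, Xu, Zhang and Mandic [15] studied the almost sure convergence of (2) for non-convex $R$ and biased $g_t$. Their one-step estimate loses a multiple of $\eta_t\|g_t-\nabla F(x_t)\|^2$, which is as large as the expected progress. Their bound on the best squared generalized projected gradient is therefore $o(t^{2\epsilon})$, which does not imply decay. They obtain convergence of the values only for summable stepsizes.

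Other work avoids this loss by restricting $R$ or by reducing the noise, as Table 1 shows. Moreau envelope arguments need weak convexity. The differential inclusion analyses need a locally Lipschitz regularizer, apart from a constraint. General lower semicontinuous (lsc) regularizers have been treated with large or growing batches. To our knowledge, convergence of the single-sample method itself has not been established for any general class of discontinuous regularizers.

**Table 1** Settings and conclusions of related work (KL = Kurdyka–Łojasiewicz property)

| Citation | Regularizer | Oracle | Conclusion |
|---|---|---|---|
| [15] | Arbitrary | Single sample, biased | Non-decaying bound |
| [5] | Convex or weakly convex | Single sample | Rate in expectation |
| [7, 8] | Locally Lipschitz, plus a constraint | Single sample | Values converge, cluster points are stationary |
| [18] | Convex or weakly convex | Single sample, modified method | Iterates converge under KL |
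| [14, 4] | None (Lipschitz tame loss) | Exact subgradients | Iterates converge for $\eta_t\asymp1/t$; rates |
| [20, 1] | lsc | Large or growing batches | Rates; iterates converge under KL |
| This paper | lsc, definable | Single sample, decaying bias | Iterates converge; sharp thresholds; rate |

Under Assumptions 1 and 2 below, our contributions are as follows.

- For a definable, possibly non-smooth loss, bounded runs converge almost surely to one stationary point when $\gamma>1/2+1/q$ and $\beta>1-\gamma$ (Theorem 3).
- The threshold $1/2+1/q$ for the iterates and the threshold $2/q$ for the values are both sharp (Theorem 4). In particular, the Robbins–Monro stepsize conditions do not suffice.
- For any smooth loss, many consecutive steps obey essentially the descent inequality of one step taken with the *averaged* noise (Theorem 1). This inequality is pathwise and assumes nothing about the errors. It gives an almost sure rate when $\Phi$ is bounded below (Theorem 2).

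The use of time windows goes back to stochastic approximation; see [19, 18]. Following iterates along strata is the idea of [14, 4], which use Lipschitz stratifications. We replace those by Hölder vector fields obtained from a selection theorem [11], and combine them with a blow-up argument and Young's estimate [21].

## 2 Preliminaries

### 2.1 Notations

- $\hat\partial R$ is the Fréchet subdifferential and $\partial^cF$ is the Clarke subdifferential. The set $\bar\partial R(x)$ consists of all limits of vectors $v_k\in\hat\partial R(y_k)$ with $y_k\to x$.
- *Definable* refers to a fixed o-minimal expansion of the real field [9]. Semialgebraic functions are definable in every such structure. We use $C^1$ cell decomposition, definable choice and the monotonicity theorem. The number of pieces in the latter is uniformly bounded in a definable family.
- A *window* is an integer interval $J=[i,j]$ with $i<j$. We write $\sum_J$ for $\sum_{t=i}^{j-1}$ and call $\tau_J=\sum_J\eta_t$ the duration of $J$. A *block* is a window $[T,2T]$ with $T=2^k$.
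- $[u]_\alpha$ is the $\alpha$-Hölder seminorm of a vector field $u$. Positive constants $c,C$ may change from line to line.

Throughout, $\theta\in(0,1)$ is a parameter and $\alpha$ is a rational number in $(1-\theta,1)$. Then

$$(1+\theta)(1+\alpha)>2.\tag{3}$$

If $h$ is $C^1$ and monotone on an interval and $|h|\le r$, then

$$\int|h'|\,|h|^{-\alpha}\le\frac{2r^{1-\alpha}}{1-\alpha}.\tag{4}$$

The integrand is read as zero on $\{h=0\}$, where $h'=0$ almost everywhere.

### 2.2 Convergence criterion

We call $x$ *stationary* if

$$0\in\partial^cF(x)+\operatorname{conv}\bar\partial R(x).\tag{5}$$

For smooth $F$, we measure approximate stationarity by

$$S(x)=\inf\Big\{\Big\|\sum_i\lambda_iv_i\Big\|+\Big(1+\sum_i\lambda_i\|v_i\|^2\Big)\max_i\|y_i-x\|\Big\},\tag{6}$$

where the infimum is over finite convex combinations of vectors $v_i\in\hat\partial\Phi(y_i)$. This is a variant of Goldstein's criterion [12]. The second moment prevents very large subgradients at nearby points from cancelling at no cost.

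**Example 1** (Lipschitz regularizers) If $R$ is locally Lipschitz, (5) is the condition $0\in\partial^cF(x)+\partial^cR(x)$ of [7]. If $R=0$ and $F$ is $L$-smooth, then $S(x)\le\|\nabla F(x)\|\le\max\{1,L\}S(x)$.

**Example 2** (Sparsity and rank) For $\|x\|_0$, for $\sum_j|x_j|^p$ with $0<p<1$, and for the matrix rank, $\hat\partial R$ has convex values and a closed graph. With smooth $F$, (5) then reads $-\nabla F(x)\in\hat\partial R(x)$. For $\|x\|_0$ and $L$-smooth $F$, we also have $\min\{|x_j|,|\partial_jF(x)|\}\le\max\{1,L\}S(x)$ for every $j$.

### 2.3 Definitions and lemmas

The first definition adapts the conservative fields of [3].

**Definition 1** (*Conservative pair*) Let $f$ be a definable real function on a subset of $\mathbb R^d$, and let $\Lambda$ be a definable set-valued map on that subset, possibly with empty values. The pair $(f,\Lambda)$ is *conservative* if every definable $C^1$ curve $y$ in $\operatorname{dom}f$ satisfies, for almost every $s$,

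$$(f\circ y)'(s)=\langle v,y'(s)\rangle\quad\text{for all }v\in\Lambda(y(s)).$$

For definable $R$, the pair $(R,\hat\partial R)$ is conservative. Indeed, $R\circ y$ is differentiable outside a finite set, and there the subgradient inequality applies in both directions along the curve. If $F$ is locally Lipschitz and definable, then $(F,\partial^cF)$ is conservative [7, Theorem 5.8]. Hence so is $(\Phi,\partial^cF+\hat\partial R)$.

**Definition 2** (*Chain*) Fix $0<\mu\le M$. A *chain* for $(f,\Lambda)$ on $I=[m,n]$ consists of points $x_t\in\operatorname{dom}f$, vectors $p_t$, vectors $v_{t+1}\in\Lambda(x_{t+1})$, and stepsizes $\eta_m,\dots,\eta_{n-1}$ that differ by a factor of at most 3, such that for all $i,j\in I$,

$$\langle p_j-p_i,x_j-x_i\rangle\ge\mu\|x_j-x_i\|^2,\qquad\|p_j-p_i\|\le M\|x_j-x_i\|.\tag{7}$$

For a window $J=[i,j]\subset I$, put

$$Q_J=\sum_J\eta_tv_{t+1},\qquad e_J=p_j-p_i+Q_J,\qquad\delta_J=f(x_j)-f(x_i)+\frac{\mu}{4\tau_J}\|x_j-x_i\|^2,$$

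and consider the inequalities

$$\|e_J\|^2\le H\tau_J(\tau_J/\tau_I)^\theta,\qquad\delta_J\le H(\tau_J/\tau_I)^\theta.\tag{8}$$

The chain has *noise level $H$* if the first holds for all $J$ and the second holds for all single steps. It is *$H$-controlled* if both hold for all $J$.

Either property passes to the restriction to a window $J$, with $H$ replaced by $H(\tau_J/\tau_I)^\theta\le H$.

**Lemma 1** (*Theorem 1.1, [11]*) Let $K$ assign a non-empty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that $K$ has a $\lambda$-Lipschitz selection on every set of at most $2^d$ points. Then $K$ has a $C_d\lambda$-Lipschitz selection on the whole space, where $C_d\ge1$ depends only on $d$.

Fix a free ultrafilter on $\mathbb N$. A statement holds *for most $k$* if it holds on a member of this ultrafilter. The next lemma expresses the definability of types over $\mathbb R$.

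**Lemma 2** (*Marker–Steinhorn [17]*) If $Z\subset\mathbb R^a\times\mathbb R^b$ is definable and $\omega_k\in\mathbb R^a$ is any sequence, then $\{y:(\omega_k,y)\in Z\text{ for most }k\}$ is definable.

**Lemma 3** Let $(f_k,\Lambda_k)$ be a sequence from a definable family of conservative pairs. Then $\mathbb R^{d+1}$ is a finite union of embedded $C^1$ submanifolds $\mathcal M$ with the following property. Given $P=(z,a)\in\mathcal M$, $(w,b)\in T_P\mathcal M$ and $\epsilon>0$, there is $r>0$ such that, for most $k$, the set $Y=\{y:\|(y,f_k(y))-P\|<r\}$ carries a vector field $u$ with

$$[u]_\alpha\le\epsilon,\qquad\|u(y)-w\|\le\epsilon\|y-z\|^\alpha,\qquad|\langle v,u(y)\rangle-b|\le\epsilon\ \text{ for all }v\in\Lambda_k(y).\tag{9}$$

*Proof* Call $(w,b)$ *admissible at $P$* if for every $\epsilon$ there is $r$ such that, for most $k$, every subset of $Y$ with at most $2^d$ points carries a field satisfying (9). The last two conditions in (9) confine $u(y)$ to a compact convex set. By Lemma 1 with the metric $\|y-y'\|^\alpha$, admissible vectors have the required property. They form a linear space at each $P$. The condition on $2^d$ points is first-order, so admissibility is a definable relation by Lemma 2.

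We claim that along a definable $C^1$ curve $P(s)=(z(s),a(s))$, the velocity $P'(s)$ is admissible for all but finitely many $s$.

Suppose not. Admissibility then fails on an interval. For some $\epsilon=1/n$, the definable set of parameters at which it fails with this $\epsilon$ is therefore infinite, and contains a compact interval $U$ of positive length.

Fix $r\in(0,1)$. Let $U_k$ be the set of $s\in U$ for which some $2^d$ points of $Y$, with repetitions allowed, carry no field satisfying (9). Each $s\in U$ lies in $U_k$ for most $k$. The number of components of $U\setminus U_k$ is bounded independently of $k$ and $r$. Choosing $k$ so that $U_k$ contains a sufficiently fine finite grid, we obtain $|U_k|\ge|U|/2$.

Choose the offending points $y_1(s),\dots,y_{2^d}(s)$ definably in $s$, $r$ and the parameter of the family. Let $h$ range over the coordinates of $y_i-z$ and $y_i-y_j$ and over the functions $f_k(y_i)-a$. Each $h$ is bounded by $2r$. Each is $C^1$ and monotone on the pieces of a partition of $U_k$ whose size is bounded independently of $k$ and $r$. By (4),

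$$\int_{U_k}\sum_h|h'|\,|h|^{-\alpha}\le Cr^{1-\alpha}.$$

For small $r$, there is thus an $s\in U_k$ at which $|h'|\le\epsilon d^{-1/2}|h|^\alpha$ for all $h$, and at which the chain rule holds for every $y_i$. The field $u(y_i(s))=y_i'(s)$ then satisfies (9). This contradiction proves the claim.

We pass from curves to manifolds in the usual way (compare [6]). We show by induction on dimension that every definable set is a finite union of manifolds with admissible tangent vectors. Consider a $C^1$ cell with a definable chart. By the claim, the points at which a given coordinate vector is not admissible meet each corresponding coordinate line in a finite set. They therefore form a set of smaller dimension. Remove the relative closures of these sets. All tangent vectors of the remaining open submanifold are admissible by linearity, and the induction hypothesis applies to the removed part. $\square$

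The next lemma strengthens the KL inequality [13, 2] by making the descent direction Hölder continuous. Its proof follows Kurdyka's curve argument.

**Lemma 4** Let $(f,\Lambda)$ be a conservative pair with bounded domain, let $\bar a\in\mathbb R$, and put $Y(s)=\{s\le f-\bar a\le4s\}$. There are numbers $K_j$ with $\sum_j2^{-j}K_j<\infty$ such that, for all large $j$, $Y(2^{-j})$ carries a field $u$ with

$$\|u\|\le K_j,\qquad[u]_\alpha\le K_j,\qquad\langle v,u(y)\rangle\ge1\ \text{ for all }v\in\Lambda(y).$$

*Proof* We may assume that $Y(s)\ne\emptyset$ for all small $s>0$, since otherwise it is empty for all small $s$. Define the *cost* of $2^d$ points as the infimum of the constants for which they carry such a field. Let $K(s)\in[0,\infty]$ be the supremum of the costs in $Y(s)$. This is a definable function.

Choose definably points $y_i(s)\in Y(s)$ whose cost is at least $\frac12\min\{K(s),1/s\}$. The derivative $(f\circ y_i)'$ has a limit as $s\downarrow0$, and this limit lies in $[1,4]$ by l'Hôpital's rule. Hence $u(y_i(s))=2y_i'(s)$ satisfies $\langle v,u\rangle\ge1$ for almost every small $s$. It follows that

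$$\min\{K(s),1/s\}\le C\sum_i\|y_i'(s)\|+C\sum_h|h'(s)|\,|h(s)|^{-\alpha},$$

where $h$ ranges over the coordinates of $y_i-y_j$.

All these coordinates, and those of $y_i$, are bounded and monotone near zero. By (4), the right side is integrable there. Since $1/s$ is not, o-minimality gives $K(s)<1/s$ for all small $s$. Thus $K$ is integrable and monotone near zero, and $\sum_j2^{-j}K(2^{-j})<\infty$ over large $j$. Lemma 1 gives the result with $K_j=C_d(K(2^{-j})+1)$. $\square$

**Lemma 5** Consider an $H$-controlled chain on $I=[m,n]$, and put $E=2H+f(x_m)-f(x_n)$. Then $E\ge H$. With $\rho=\sqrt{\tau_IE}$, every field $u$ on the points of the chain satisfies

$$\max_{t\in I}\|x_t-x_m\|+\|Q_I\|\le C\rho,\qquad\Big|\sum_I\eta_t\langle v_{t+1},u(x_{t+1})\rangle-\langle Q_I,u(x_n)\rangle\Big|\le C[u]_\alpha\rho^{1+\alpha}.\tag{10}$$

Here $C$ depends only on $\mu,M,\theta,\alpha$.

*Proof* For $J=[i,j]$, put $E_J=2H(\tau_J/\tau_I)^\theta+f(x_i)-f(x_j)$. By (8),

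$$E_J\ge H(\tau_J/\tau_I)^\theta+\frac{\mu}{4\tau_J}\|x_j-x_i\|^2.$$

With $\rho_J=\sqrt{\tau_JE_J}$, (7) and (8) give $\|x_j-x_i\|+\|Q_J\|\le C\rho_J$. For $m<t<n$, adding $\delta_{[m,t]}\le H$ and $\delta_{[t,n]}\le H$ gives $\mu\|x_t-x_m\|^2\le4\tau_IE$. This proves the first bound.

Let $V_J$ be the expression inside the absolute value in (10), formed on $J$. It vanishes for single steps. If $J=[i,j]$ is split into $J'=[i,l]$ and $J''=[l,j]$, then

$$|V_J-V_{J'}-V_{J''}|=|\langle Q_{J'},u(x_l)-u(x_j)\rangle|\le C[u]_\alpha(\rho_{J'}^{1+\alpha}+\rho_{J''}^{1+\alpha}).$$

Bisect $I$ repeatedly, as evenly as possible, until only single steps remain. The $k$th partition has at most $2^k$ windows, each with $\tau_J\le9\cdot2^{-k}\tau_I$. Telescoping and concavity give $\sum E_J\le3\cdot2^{k(1-\theta)}E$ over this partition. Hence $\sum\rho_J^2\le C2^{-k\theta}\rho^2$, and Hölder's inequality yields

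$$\sum\rho_J^{1+\alpha}\le C\,2^{k(1-\alpha)/2}\,2^{-k\theta(1+\alpha)/2}\rho^{1+\alpha}.$$

By (3), these bounds are summable over $k$. $\square$

The following lemma is the core of the paper. It shows that the losses of single steps do not accumulate.

**Lemma 6** For every definable family of conservative pairs and all $\mu,M,\theta$, there is $C$ such that every chain with noise level $H$ is $CH$-controlled.

*Proof* **Step 1: normalization.** Suppose that the lemma fails. For each $k$, take a chain with some noise level $H$ and $\max_J\delta_J(\tau_I/\tau_J)^\theta>kH$. Restrict it to a maximizing window, which we rename $I=[m,n]$. With $A_k=\delta_I>0$, this chain is $A_k$-controlled and has noise level $A_k/k$.

By the Cauchy–Schwarz inequality, $\delta_I$ is at most the sum of $\delta_J$ over the single steps. The chain therefore has at least $k$ steps.

Put $h=A_k+\|x_n-x_m\|^2/\tau_I$. Translate so that $x_m$, $p_m$ and $f(x_m)$ vanish. Divide $f$ by $h$, the stepsizes by $\tau_I$, and $x,p$ by $\sqrt{h\tau_I}$, and multiply $\Lambda$ by $\sqrt{\tau_I/h}$. The rescaled pairs $(f_k,\Lambda_k)$ are conservative and belong to one definable family. Keeping the notation, we now have

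$$\tau_I=1,\qquad\eta_t\le3/k,\qquad\delta_I=A_k>0,\qquad A_k+\|x_n\|^2=1.$$

The chain is $1$-controlled and has noise level $1/k$.

Regard $x_t$, $f_k(x_t)$ and $p_t$ as right-continuous step functions of the elapsed time $s\in[0,1]$. They are uniformly bounded, by $f_k(x_n)\ge-\mu/4$, (7) and (8). Let $z(s)$, $a(s)$ and $p(s)$ be their pointwise limits along the ultrafilter. The relations (7) pass to the limit. For $s<s'$,

$$a(s')-a(s)+\frac{\mu\|z(s')-z(s)\|^2}{4(s'-s)}\le(s'-s)^\theta.\tag{11}$$

Write $\zeta=z(1)$ and $A=\lim A_k$. Since $A+\|\zeta\|^2=1$, we have $a(1)+\mu\|\zeta\|^2=A+\frac34\mu\|\zeta\|^2>0$. For a small $\epsilon_0>0$, the function

$$\varphi(s)=a(s)+2\mu\langle\zeta,z(s)\rangle-(\mu\|\zeta\|^2+\epsilon_0)s$$

therefore satisfies $\varphi(1)>0=\varphi(0)$.

**Step 2: a last passage time.** By (11) and boundedness, $\varphi(s')\le\varphi(s)+C(s'-s)^{\min\{\theta,1/2\}}$ for $s<s'$. For each $\ell\in(0,\varphi(1))$, the time $s_\ell=\sup\{s:\varphi(s)\le\ell\}$ thus satisfies $\varphi(s_\ell)=\ell$, and $\varphi>\ell$ on $(s_\ell,1]$.

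One manifold $\mathcal M$ from Lemma 3 contains $P(s)=(z(s),a(s))$ for uncountably many of these times. An uncountable set of reals contains a right accumulation point of itself. Hence there are $s_*<1$ and $s_j\downarrow s_*$ such that $P(s_*)$ and all $P(s_j)$ lie in $\mathcal M$, and $\varphi>\varphi(s_*)$ on $(s_*,1]$.

Let $\Delta$ denote increments from $s_*$ to $s_*+\tau$. From $\Delta\varphi>0$ we get $\Delta a\ge-2\mu\|\Delta z\|$. Inserting this in (11) gives

$$\|\Delta z\|\le C\tau^{(1+\theta)/2},\qquad|\Delta a|\le C\tau^\theta.\tag{12}$$

**Step 3: a tangential derivative.** We claim that every $(w,b)\in T_{P(s_*)}\mathcal M$ satisfies

$$\langle w,\Delta p\rangle=-b\tau+o(\tau)\qquad(\tau\downarrow0).\tag{13}$$

Fix $\epsilon\in(0,1)$ and take $r$ from Lemma 3. Fix a small $\tau$, and let $J=[i,j]$ be the window of the $k$th chain that corresponds to $[s_*,s_*+\tau]$. The restriction to $J$ is $\tau_J^\theta$-controlled.

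For most $k$, (12) shows that its parameter $\rho$ in Lemma 5 is at most $C\tau^{(1+\theta)/2}$. The same bound holds for $\|x_j-z(s_*)\|$. By (8) and (10), all points $(x_t,f_k(x_t))$ with $t\in J$ lie within $C\tau^\theta<r$ of $P(s_*)$.

Apply (10) to the field in (9), and use $\|u(x_j)-w\|\le\|x_j-z(s_*)\|^\alpha$. This gives

$$|b\tau_J-\langle w,Q_J\rangle|\le\epsilon\tau_J+C\tau^{(1+\theta)(1+\alpha)/2}.$$

Along the ultrafilter, $\tau_J\to\tau$ and $e_J\to0$, so $Q_J\to-\Delta p$. By (3), the last term is $o(\tau)$. As $\epsilon$ was arbitrary, (13) follows.

**Step 4: contradiction.** Take $\tau=\tau_j=s_j-s_*$ and $l_j=\|\Delta P\|$. Then $l_j\to0$ by (12), and $l_j>0$ because $\Delta\varphi>0$. Along a subsequence, $\Delta P/l_j$ tends to a unit vector $(w,b)\in T_{P(s_*)}\mathcal M$. If $w=0$, then (13) would give $b=0$, so $w\ne0$. By (13) and (7),

$$-b\tau_j+o(\tau_j)=\frac{\langle\Delta z,\Delta p\rangle}{l_j}+o(l_j)\ge(\mu\|w\|^2+o(1))\,l_j.$$

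Thus $l_j/\tau_j$ is bounded, and along a further subsequence it tends to some $\lambda\ge0$ with $b\le-\mu\lambda\|w\|^2$. Consequently,

$$\lim\frac{\Delta\varphi}{\tau_j}=\lambda b+2\mu\lambda\langle\zeta,w\rangle-\mu\|\zeta\|^2-\epsilon_0\le-\mu\|\lambda w-\zeta\|^2-\epsilon_0<0.$$

This contradicts $\Delta\varphi>0$. $\square$

## 3 Almost sure convergence analysis

**Assumption 1** The data in (1) and (2) have the following properties.

(a) $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lsc, definable and bounded below, and $R(x_1)<\infty$. The loss $F$ is locally Lipschitz.

(b) $\psi$ is $\mu$-strongly convex on $\mathbb R^d$, and $\nabla\psi$ is $M$-Lipschitz.

Write $g_t=\bar g_t+\xi_t$ with $\bar g_t\in\partial^cF(x_t)$. Let $(\mathcal F_t)$ be a filtration for which $x_t,\bar g_t$ are $\mathcal F_t$-measurable and $\xi_t$ is $\mathcal F_{t+1}$-measurable.

**Assumption 2** There are $\gamma\in(0,1]$, $q>2$ and $\beta,\sigma>0$ with the following properties.

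(a) The stepsizes are deterministic and non-increasing, and $t^\gamma\eta_t$ has a finite positive limit.

(b) $\mathbb E[\|\xi_t\|^q\mid\mathcal F_t]\le\sigma^q$ and $\|\mathbb E[\xi_t\mid\mathcal F_t]\|\le\sigma t^{-\beta}$.

**Remark 1** Assumption 2(b) is stronger than the second moment condition of [15], and some strengthening is necessary. Theorem 4 shows this for the moments. For the bias, take $F=R=0$, $\psi=x^2/2$ and $\beta\le1-\gamma$. Deterministic errors $\pm t^{-\beta}$ can then move the iterates back and forth across $[0,1]$ forever.

Put $p_t=\nabla\psi(x_t)$, so that (7) holds. Fermat's rule in (2) gives

$$\nu_{t+1}:=-g_t-(p_{t+1}-p_t)/\eta_t\in\hat\partial R(x_{t+1}).\tag{14}$$

Comparing $x_{t+1}$ with $x_t$ in (2), as in [15, Lemma 4], gives for every $\omega\in\mathbb R^d$

$$R(x_{t+1})-R(x_t)+\langle\omega,x_{t+1}-x_t\rangle+\frac{\mu}{4\eta_t}\|x_{t+1}-x_t\|^2\le\frac{\eta_t}{\mu}\|g_t-\omega\|^2.\tag{15}$$

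We measure the noise on a window $I$ by

$$N_I=\max_{J\subset I}\Big(\frac{\tau_I}{\tau_J}\Big)^\theta\frac1{\tau_J}\Big\|\sum_J\eta_t\xi_t\Big\|^2.$$

**Theorem 1** Let Assumption 1 hold and let $\theta\in(0,1)$. There is $C_0$, depending only on $R,\mu,M,\theta$, with the following property. Let $F$ be $L$-smooth, and let $I=[m,n]$ be a window with $C_0L\tau_I\le1$ whose stepsizes differ by a factor of at most 3. Then, for arbitrary errors $\xi_t$,

$$\Phi(x_n)+\frac{\mu}{8\tau_I}\max_{t\in I}\|x_t-x_m\|^2\le\Phi(x_m)+C_0N_I.\tag{16}$$

*Proof* Write $\tau=\tau_I$, $D=\max_{t\in I}\|x_t-x_m\|$ and $\omega=\nabla F(x_m)$. The pairs $(f,\Lambda)=(R+\langle\omega,\cdot\rangle,\hat\partial R+\omega)$, $\omega\in\mathbb R^d$, form a definable family that does not depend on $F$.

By (14), the iterates form a chain with $v_t=\nu_t+\omega$ and $e_J=\sum_J\eta_t(\omega-g_t)$. Hence

$$\|e_J\|\le\Big\|\sum_J\eta_t\xi_t\Big\|+\tau_JLD.$$

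Together with (15), this shows that the chain has noise level $C(N_I+\tau L^2D^2)$.

Split $I$ at an index where $D$ is attained. Lemma 6, applied to the non-trivial parts, yields

$$f(x_n)-f(x_m)+\frac{\mu D^2}{4\tau}\le C(N_I+\tau L^2D^2).$$

Smoothness gives $\Phi(x_n)-\Phi(x_m)\le f(x_n)-f(x_m)+LD^2/2$. For $C_0$ large, the condition $C_0L\tau\le1$ implies $C\tau L^2+L/2\le\mu/(8\tau)$. This proves (16). $\square$

**Remark 2** For one step, $N_I=\eta_t\|\xi_t\|^2$ is the loss that appears in [15]. Adding $n$ such losses at stepsize $\eta$ costs order $n\eta$. For unbiased noise with all moments, $N_I$ is only of order $n^{\theta+o(1)}\eta$.

**Lemma 7** Let Assumption 2 hold with $\gamma>2/q$. Almost surely, for all large $T=2^k$ and all windows $I\subset[T,2T]$,

$$N_I\le C\big(T^{2/q-\gamma+2\theta}+\tau_IT^{-2\beta}\big),\qquad\sum_I\eta_t\|\xi_t\|^2\le2\sigma^2\tau_I+1.\tag{17}$$

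*Proof* For large $T$, the stepsizes in the block are of order $T^{-\gamma}$ and differ by a factor of at most 3. The conditional means contribute at most $C\tau_IT^{-2\beta}$ to $N_I$.

Consider the centered errors. By Burkholder's inequality, their weighted sum over a dyadic sub-window of $2^l$ steps has $L^q$ norm at most $C2^{l/2}T^{-\gamma}$. Its norm exceeds $2^{l/2}T^{1/q-\gamma+\theta/2}$ with probability at most $CT^{-1-q\theta/2}$. A block has at most $2T$ dyadic sub-windows, so by the Borel–Cantelli lemma this eventually never happens.

Every window $J$ is a union of dyadic sub-windows, with at most two of each length. Its centered sum therefore has squared norm at most $C\tau_JT^{2/q-\gamma+\theta}$. Since $\tau_I/\tau_J\le3T$, the first bound follows.

Choose $\epsilon\in(0,\gamma-2/q)$. By Markov's inequality and Borel–Cantelli, eventually $\eta_t\|\xi_t\|^2\le t^{-\epsilon}$. On the block, put $Z_t=\min\{\eta_t\|\xi_t\|^2,T^{-\epsilon}\}$. The inequality $e^x\le1+2x$ on $[0,1]$ gives

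$$\mathbb E[e^{T^\epsilon Z_t}\mid\mathcal F_t]\le e^{2T^\epsilon\sigma^2\eta_t}.$$

Hence $\mathbb P(\sum_IZ_t>2\sigma^2\tau_I+1)\le e^{-T^\epsilon}$. A union bound over the at most $T^2$ windows and Borel–Cantelli finish the proof. $\square$

In the rest of this section, constants may depend on the realization.

**Theorem 2** Let Assumptions 1 and 2 hold. Suppose that $F$ is $L$-smooth, not necessarily definable, and that $\Phi$ is bounded below. If $0<\kappa<\min\{1-\gamma,\ \gamma-2/q,\ 2\beta\}$, then

$$\min_{1\le i\le t}S(x_i)^2=O(t^{-\kappa})\quad\text{a.s.}$$

*Proof* Choose $\theta$ with $\kappa\le\gamma-2/q-2\theta$, and put $\tau_0=\min\{1,1/(C_0L)\}$. Cut each sufficiently late block into windows with durations in $[\tau_0/4,\tau_0]$. There are of order $T^{1-\gamma}$ of them, and each has $N_I\le CT^{-\kappa}$ by (17).

For such a window $I=[m,n]$, let $D=\max_{i\in I}\|x_i-x_m\|$. Theorem 1 gives

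$$E_I:=\Phi(x_m)-\Phi(x_n)+(C_0+1)N_I\ge N_I+\mu D^2/8.$$

Sum over the windows of the late blocks completed by time $t$. The values telescope and $\Phi$ is bounded below, so the sum is $O(t^{1-\gamma-\kappa})$. The number of terms is of order $t^{1-\gamma}$. One of these windows therefore has $E_I\le Ct^{-\kappa}$.

On that window, use the weights $\eta_i/\tau_I$ and the subgradients

$$v_{i+1}=\nabla F(x_{i+1})-\nabla F(x_i)-\xi_i-(p_{i+1}-p_i)/\eta_i\in\hat\partial\Phi(x_{i+1}),$$

given by (14). Their mean has norm at most $C(D+\sqrt{N_I})\le Ct^{-\kappa/2}$.

Summing (15) with $\omega=\nabla F(x_i)$, and using smoothness and $\eta_i\le\mu/(4L)$, gives

$$\sum_I\frac{\|x_{i+1}-x_i\|^2}{\eta_i}\le C\Big(E_I+\sum_I\eta_i\|\xi_i\|^2\Big)\le C.$$

The second moment of the subgradients is thus bounded. By (6), $S(x_m)\le Ct^{-\kappa/2}$. $\square$

**Corollary 1** In the setting of Theorem 2, let $\gamma=1/2$, and let the noise be unbiased with bounded conditional moments of all orders. Then $\min_{i\le t}S(x_i)^2=o(t^{-1/2+\epsilon})$ almost surely, for every $\epsilon>0$.

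*Proof* Take $\beta=1$ and $q$ sufficiently large. $\square$

**Remark 3** By Example 1, this is the almost sure rate known for unregularized smooth stochastic gradient descent [16]. A definable discontinuous regularizer costs nothing in the exponent.

**Theorem 3** Let Assumptions 1 and 2 hold, and let $F$ be definable, possibly non-smooth. The following statements hold almost surely on the event that $(x_t)$ is bounded.

(a) If $\gamma>2/q$ and $\beta>(1-\gamma)/2$, then $\Phi(x_t)$ converges and every cluster point of $(x_t)$ satisfies (5).

(b) If $\gamma>1/2+1/q$ and $\beta>1-\gamma$, then $x_t$ converges to a point satisfying (5).

*Proof* The hypotheses of (b) imply those of (a). Choose $\theta$ so small that

$$\kappa=\min\{\gamma-2/q-2\theta,\ 2\beta+\gamma-1\}$$

is positive in case (a) and exceeds $1-\gamma$ in case (b).

Fix a bounded realization that satisfies (17). Let $G$ bound the Clarke subgradients of $F$ on a closed ball containing it. Put $v_t=\bar g_t+\nu_t$. On every late block $I=[T,2T]$, the iterates form a chain for the pair $(\Phi,\partial^cF+\hat\partial R)$.

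By (14), $e_J=\sum_J\eta_t(\bar g_{t+1}-\bar g_t-\xi_t)$. Summation by parts gives

$$\|e_J\|\le2G\eta_i+\Big\|\sum_J\eta_t\xi_t\Big\|\qquad(J=[i,j]).$$

Inequality (15), with $\omega$ supplied by Lebourg's mean value theorem for $F$ on $[x_t,x_{t+1}]$, gives

$$\Phi(x_{t+1})-\Phi(x_t)+\frac{\mu}{4\eta_t}\|x_{t+1}-x_t\|^2\le\frac{\eta_t}{\mu}(2G+\|\xi_t\|)^2.\tag{18}$$

Since $\eta_i\le\tau_J$ and $\tau_I/\tau_J\le3T$, the chain has noise level $C(N_I+T^{\theta-\gamma})$. This is at most $CT^{-\kappa}$ by (17), because $\tau_I\le CT^{1-\gamma}$. By Lemma 6, for all large $k$,

$$\text{every window in }[2^k,2^{k+1}]\text{ is }H_k\text{-controlled, where }H_k=C2^{-k\kappa}.\tag{19}$$

**Convergence of the values.** Summing (19) over blocks gives a constant $C_1$ such that $\Phi(x_n)\le\Phi(x_t)+C_1H_k$ whenever $n\ge t\ge2^k$. Since $\Phi$ is bounded below on the ball, $\Phi(x_t)$ converges to some $\bar\Phi$. The sequence $W_t=\sup_{n\ge t}\Phi(x_n)-\bar\Phi$ decreases to zero, and

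$$W_t-C_1H_k\le\Phi(x_t)-\bar\Phi\le W_t\qquad(t\ge2^k).\tag{20}$$

**Stationarity.** Let a subsequence of the iterates tend to $\bar x$. Around each of its indices, choose a window inside a block, with duration between two fixed positive constants. On these windows, the quantity $E$ of Lemma 5 tends to zero. Hence all their iterates tend to $\bar x$, and $Q_I\to0$.

By (14), $\|v_{t+1}\|\le2G+\|\xi_t\|+M\|x_{t+1}-x_t\|/\eta_t$. Thus (17) and (18) bound $\sum_I\eta_t\|v_{t+1}\|^2$.

The probability measures that put mass $\eta_t/\tau_I$ at $v_{t+1}$ therefore have bounded second moments and means tending to zero. A weak limit has mean zero and is supported in $\partial^cF(\bar x)+\bar\partial R(\bar x)$. The mean of a probability measure on $\mathbb R^d$ lies in the convex hull of its support. This gives (5) and proves (a).

**Convergence of the iterates.** Take $K_j$ from Lemma 4, applied at the level $\bar\Phi$ to our pair restricted to the ball. Since $W_t$ is monotone, the indices $2^k\le t<2^{k+1}$ split into intervals of two types:

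- a *low* piece, on which $W_t\le2C_1H_k$;
- pieces $I_{k,j}$, on which $W_t>2C_1H_k$ and $2^{1-j}<W_t\le2^{2-j}$.

We show that the diameters of the corresponding sets of iterates are summable. Singletons contribute nothing. On a piece $[m,n]$ with $m<n$, (20) bounds the quantity of Lemma 5 by

$$E\le W_m-W_n+(2+C_1)H_k.\tag{21}$$

By (10), a low piece has diameter at most $C2^{k(1-\gamma-\kappa)/2}$. These bounds are summable because $\kappa>1-\gamma$.

On $I_{k,j}$, (20) places the iterates in $Y(2^{-j})$, and (21) gives $E\le C2^{-j}$. Let $\tau$ be the duration of the piece. Applying (10) to the field of Lemma 4 yields

$$\tau\le\sum_{t=m}^{n-1}\eta_t\langle v_{t+1},u(x_{t+1})\rangle\le CK_j(\rho+\rho^{1+\alpha})\le CK_j(\rho+\tau E).$$

Late pieces have large $j$, and $2^{-j}K_j\to0$, so the last term can be absorbed on the left. Hence $\tau\le CK_j\rho$, and

$$\rho=\tau E/\rho\le CK_jE.$$

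For fixed $j$, the differences $W_m-W_n$ add up to at most $2^{2-j}$. The relevant $H_k$ form part of a geometric sequence and are all below $C2^{-j}$. By (21), the pieces $I_{k,j}$ have total diameter at most $C2^{-j}K_j$. This is summable over $j$.

It remains to bound the steps that join consecutive pieces. By (19) and (20),

$$\|x_{t+1}-x_t\|^2\le C\eta_t(W_t+H_k).$$

Steps that enter a new block or a low piece occur at most twice per block and have length at most $C2^{-k\gamma/2}$. Any other joining step leaves a band $2^{1-j}<W_t\le2^{2-j}$. This happens at most once for each $j$, with length at most $C2^{-j/2}$.

All diameters and joining steps are thus summable, so $(x_t)$ is a Cauchy sequence. Its limit satisfies (5) by (a). $\square$

**Remark 4** Boundedness is automatic when $\operatorname{dom}R$ is bounded. For unbiased Gaussian or bounded noise, Theorem 3(b) covers every $\gamma\in(1/2,1]$. It applies, for example, to finite-sum ReLU network losses with an $\ell_0$ or rank penalty.

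## 4 Sharpness of the thresholds

A rare error of size $\|\xi\|$ moves the iterate by only $\eta\|\xi\|$, but it can raise a non-Lipschitz regularizer by $\eta\|\xi\|^2$. Near time $t$, this is about $t^{2/q-\gamma}$. A slope of that size, followed for a time $t^{1-\gamma}$, gives a macroscopic displacement when $\gamma<1/2+1/q$. The following examples realize both effects.

**Theorem 4** Let $q>2$, $F=0$ and $\psi=\frac12\|\cdot\|^2$. In each case below, there are a semialgebraic $R$, stepsizes and unbiased noise that satisfy Assumptions 1 and 2 and produce bounded iterates.

(a) If $0<\gamma\le2/q$, they can be chosen so that $\Phi(x_t)$ almost surely does not converge.

(b) If $0<\gamma<1/2+1/q$, they can be chosen so that, with probability at least $1/2$, $x_t$ does not converge. Here $R$ is continuous on a compact domain in $\mathbb R^3$.

*Proof* (a) On the real line, take $R(x)=|x|+\|x\|_0$, $\eta_t=t^{-\gamma}$ and $x_1=0$. When $x_t\ne0$, let $\xi_t=0$. When $x_t=0$, let $\xi_t=\pm(1+2\eta_t^{-1/2})$ with probability $1/(2t)$ each, and $\xi_t=0$ otherwise. The conditional $q$th moment is at most $3^q$.

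A non-zero error gives $|x_{t+1}|=2\sqrt{\eta_t}$. The iterate then returns to zero after finitely many steps, since $\sum\eta_t=\infty$. It leaves zero infinitely often, since $\sum1/t=\infty$. Hence $\Phi(x_t)=0$ and $\Phi(x_t)\ge1$ both occur infinitely often.

(b) **The regularizer.** Fix $a\in(\max\{0,\gamma-1/q\},1/2)$. For an integer $n$, put

$$A=\lceil an\rceil,\qquad B=\lceil(1-\gamma)n\rceil-1,\qquad s=\gamma+\frac{B-2}{n}\in\Big[1-\frac3n,\,1-\frac2n\Big).$$

Fix $n$ so large that

$$A,B\ge2,\qquad n>2/\gamma,\qquad2A/n<s,\qquad q(\gamma-A/n)\le s-1/n.\tag{22}$$

The domain of $R$ consists of three sheets $\{(u,r,jr^A):|u|\le1,\ 0\le r\le1\}$, $j\in\{-1,0,1\}$. On sheet $j$, put

$$R=c_j(u)r^B,\qquad c_0=-1,\qquad c_{\pm1}(u)=2\pm u.$$

Descent on sheet $0$ increases $r$. Descent on sheet $\pm1$ decreases $r$ and moves $u$ in the direction $\mp1$. The noise will switch between the sheets.

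**The noise.** Let $\eta_t=t^{-\gamma}$ and $\rho_t=t^{-1/n}$. Start from $(0,\rho_{t_0},0)$ at a large index $t_0$; shifting the index preserves Assumption 2. Let $j_t$ be the current sheet.

Define a sign $\varsigma_t$, initially $1$. It is set to $1$ when $u_t\ge1/2$, set to $-1$ when $u_t\le-1/2$, and kept otherwise. The target sheet is $j_t^*=0$ if $r_t\le\rho_t$, and $j_t^*=\varsigma_t$ otherwise.

Let $\chi_t$ be independent Bernoulli variables with success probabilities $\pi_t=t^{1/n-s}\le1/2$. Call the state *good* if $|u_t|\le3/4$ and $\rho_t/2\le r_t\le2\rho_t$. In a good state, put

$$\xi_t=-\frac{\chi_t-\pi_t}{1-\pi_t}\,\frac{(j_t^*-j_t)r_t^A}{\eta_t}\,(0,0,1).$$

Otherwise put $\xi_t=0$. This noise is unbiased. Its conditional $q$th moment is at most $C\pi_tt^{q(\gamma-A/n)}\le C$ by (22).

**One step.** Suppose that the state is good, and drop the index $t$. The point $\hat x=x-\eta\xi$ equals $(u,r,jr^A+h)$ with $|h|\le4\pi r^A$. Here $j=j_t^*$ after a success and $j=j_t$ otherwise. The estimates below hold uniformly as $t\to\infty$.

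Let $x'$ be the next iterate, with first two coordinates $u',r'$. Compare it with $(u,r,jr^A)$ in (2). Since $-1\le R\le3$ on the domain, we get $\|x'-\hat x\|^2\le8\eta+h^2=o(r^2)$. Hence $R(x')\ge-(2r)^B$, and the same comparison improves to

$$\|x'-\hat x\|^2\le C\eta r^B+h^2=o(r^{2A}).$$

Thus $x'$ lies in the relative interior of sheet $j$, and $r'/r\to1$. The first-order conditions give

$$u'-u=-j\eta r'^B,\qquad(1+o(1))(r'-r)=-\eta Bc_j(u')r'^{B-1}+O(|h|r^{A-1}).$$

The last term is $o(\eta r^{B-1})$, because $A\ge2$.

Put $Z_t=\log(r_t/\rho_t)$. We have $\eta r^{B-2}\asymp t^{-s}$ and $\log(\rho_t/\rho_{t+1})=o(t^{-s})$. Therefore

$$|Z_{t+1}-Z_t|\asymp t^{-s},\qquad u_{t+1}-u_t=-j_{t+1}d_t\ \text{ with }\ d_t\asymp t^{-s-2/n},\tag{23}$$

and $Z_t$ increases exactly when $j_{t+1}=0$.

**Non-convergence.** Put $l_t=\lceil t^{s-1/(2n)}\rceil$. Consider the event that every interval $[t,t+l_t]$ with $t\ge t_0$ contains a success. Its complement has probability at most $\sum_{t\ge t_0}\exp(-ct^{1/(2n)})$, which is below $1/2$ for large $t_0$.

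On this event, the state remains good by induction. Consider a maximal interval on which $Z_t>0$, or one on which $Z_t\le0$. After the first success in that interval, every step moves $Z_t$ in the direction of zero. By (23), $|Z_t|\le Ct_0^{-1/(2n)}<\log2$. Likewise, after $u_t$ crosses $\pm1/2$ outwards, the next success stops its outward motion. Hence $|u_t|\le3/4$ when $t_0$ is large.

Suppose that $\varsigma_t$ is eventually constant. Then only the sheets $0$ and $\varsigma_t$ are eventually used, so $u_t$ is eventually monotone. Since $Z_t$ is bounded and $T^{1-s}\to\infty$, (23) forces a fixed positive fraction of the steps in each late block $[T,2T]$ onto the non-zero sheet. During that block, $u_t$ moves by at least $cT^{1-s-2/n}$. This tends to infinity, which is impossible.

Hence $\varsigma_t$ changes infinitely often, and $u_t\ge1/2$ and $u_t\le-1/2$ both occur infinitely often. $\square$

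## 5 Conclusions

For definable problems, single-sample SCOMID needs neither continuity of the regularizer nor a decaying variance. With $q$ noise moments and sufficiently fast decay of the bias, bounded runs converge almost surely above the stepsize exponent $1/2+1/q$, and their values converge above $2/q$. Both exponents are sharp over the noise class of Assumption 2.

We have not settled the boundary case $\gamma=1/2+1/q$, or the thresholds for independent, identically distributed errors. The constant in Lemma 6 comes from a compactness argument, so it is not explicit and may depend on the dimension. Time-varying distance generating functions, and those without a Lipschitz gradient, are not covered.
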